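\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\trtor}{\mathbb{R}^e/\mathbb{R}\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of Consistency for Tropical Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tropical logistic regression classifies a phylogenetic tree by comparing its
tropical distances to two unknown centres. Aliatimis, Yoshida, Boyaci and
Grant, who introduced the model, proved that its maximum likelihood estimator
is consistent. Their proof combines a long analysis of second differences with
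a uniform law of large numbers.

We give a short, self-contained proof. It rests on the observation that a
tropical distance function bends, arbitrarily close to its centre, at a point
near which any two other given distance functions are affine. This identifies
the parameters, and Markov's inequality then gives consistency. No moment
assumption is needed, and the convergence is almost sure.
\end{abstract}

\section*{Introduction}

Different genes from the same set of species can have different evolutionary
trees, so phylogenomic data often take the form of a sample of trees. A tree
can be recorded by its distances between leaves and regarded as a point of the
tropical projective torus. This representation underlies, for example,
tropical principal component analysis \cite{YZZ}, support vector machines
\cite{TWY} and neural networks \cite{YAM}.

Aliatimis, Yoshida, Boyaci and Grant \cite{AYBG} developed logistic regression
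in this setting. Each of the two classes has a centre and a dispersion, and
the main theorem \cite[Theorem~2.5]{AYBG} says that maximum likelihood
recovers all four parameters in the large-sample limit. Their proof, the only
one we know of, has two parts. The first shows that the log-odds function
determines the parameters. It computes directional derivatives of the tropical
distance, sums second differences at four centres, solves a system of
inequalities, excludes the equality case by a perturbation, and goes through
the ways in which the centres can coincide \cite[Lemmas~A.3 and~A.4]{AYBG}.
The second uses a Taylor expansion and moment estimates to verify the
hypotheses of a uniform law of large numbers and of a general theorem on
extremum estimators.

In this paper both parts are replaced by short arguments. For the first, we
step away from the centres, to a point where one side of a supposed identity
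bends and the other does not. The size of the bend never has to be computed.
Reading parameters from the bends of a piecewise linear function is already
the idea of \cite{AYBG}, and isolating a single bend is a familiar step in the
identification of ReLU networks \cite{RK,SG}. Our contribution is
Lemma~\ref{lem:bend}, which supplies such a point for tropical distances with
no genericity assumption on the centres.

The tools for the second part are classical. We use Wald's covering argument
\cite{Wald} together with Markov's inequality for the square root of the
likelihood ratio, a device found in \cite{IH,WS}. As in Redner \cite{Redner},
the conclusion is first stated as convergence to a set of indistinguishable
parameters. The argument is written out in full, and no result from these
works or from \cite{AYBG} is assumed.

Section~\ref{sec:basics} describes where tropical distance functions bend. The
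model, its identifiability and the consistency theorem are stated in
Section~\ref{sec:method}. Section~\ref{sec:discussion} is a brief discussion,
and the three proofs are in Supplement~\ref{sec:proofs}.

\section{Tropical Geometry of Distance Functions}\label{sec:basics}

\subsection{Basic Properties}

Fix an integer $e\ge 2$; for trees with $m$ leaves, $e=\binom m2$. Write
$\mathbf 1=(1,\dots,1)$ and let $E_1,\dots,E_e$ be the standard basis of
$\R^e$.

\begin{definition}[Distance functions and ties]
The \emph{tropical distance function} with centre $\alpha\in\trtor$ is
\[
  d_\alpha(x)=d_{\rm tr}(x,\alpha)
  =\max_k(x_k-\alpha_k)-\min_k(x_k-\alpha_k),\qquad x\in\trtor .
\]
A \emph{tie} of $v\in\trtor$ is a pair $\{k,l\}$ of distinct indices with
$v_k=v_l$.
\end{definition}

We use four elementary facts.
\begin{enumerate}[(F1)]
\item The function $d_\alpha$ is convex, because $\max$ and $-\min$ are. It is
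not constant on any nonempty open set, because it strictly increases along
rays from $\alpha$.
\item If a sum of convex functions is affine on a convex set, then so is each
summand, because each summand is then also concave.
\item If $x-\alpha$ has no ties, then $d_\alpha$ is affine near $x$, because
the indices of the maximum and the minimum are locally constant.
\item If $x-\alpha$ attains its maximum at two indices $i\ne j$, then
$d_\alpha$ is not affine on any neighbourhood of $x$. Indeed, along the line
$x+sE_i$ the term $\max$ equals a constant plus $\max(s,0)$ and the term
$-\min$ is convex, so (F2) applies.
\end{enumerate}

\subsection{Isolating a Bend}

The next lemma says that two distance functions cannot cover all the bends of
a third.

\begin{lemma}[Isolated bend]\label{lem:bend}
Let $\alpha,\beta,\gamma\in\trtor$ with $\beta\ne\alpha$ and
$\gamma\ne\alpha$. Every neighbourhood of $\alpha$ contains an open ball on
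which $d_\beta$ and $d_\gamma$ are affine and $d_\alpha$ is not.
\end{lemma}

\begin{example}[Three functions can cover the bends]
For $e=3$ we have
$d_\alpha(x)=\frac12\sum_{k<l}|x_k-x_l-(\alpha_k-\alpha_l)|$. For fixed $k<l$,
the difference $\alpha_k-\alpha_l$ takes each of the values $-1,0,1$ once as
$\alpha$ runs through $E_1,E_2,E_3$, and likewise as it runs through their
negatives. Hence
\[
  d_{E_1}+d_{E_2}+d_{E_3}=d_{-E_1}+d_{-E_2}+d_{-E_3}.
\]
So distance functions with distinct centres need not be linearly independent,
and by (F2) the lemma fails with three centres in place of $\beta,\gamma$.
\end{example}

\section{Method}\label{sec:method}

\subsection{The Model}

The parameter is
$\theta=(\omega_0,\omega_1,\sigma_0,\sigma_1)\in(\trtor)^2\times(0,\infty)^2$,
and $\dist$ denotes the product metric on this space. The log-odds function of
\cite[equation~(8)]{AYBG} is
\begin{equation}\label{eq:h}
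  h_\theta(x)=\frac{d_{\omega_0}(x)}{\sigma_0}
  -\frac{d_{\omega_1}(x)}{\sigma_1}+(e-1)\log\frac{\sigma_0}{\sigma_1}.
\end{equation}
With $S(t)=1/(1+\exp(-t))$, the class probabilities are
$p_\theta(1|x)=S(h_\theta(x))$ and $p_\theta(0|x)=1-S(h_\theta(x))$. They lie
in $(0,1)$ and are continuous in $(\theta,x)$. The logistic likelihood of
observations $(X_1,Y_1),\dots,(X_n,Y_n)$ is
\[
  L_n(\theta)=\prod_{i=1}^n p_\theta(Y_i|X_i).
\]

\subsection{Identifiability and Consistency}

Lemma~\ref{lem:bend} implies that the parameter can be read from the log-odds
near the two centres.

\begin{proposition}[Identifiability]\label{prop:ident}
Suppose that $(\omega_0^*,\sigma_0^*)\ne(\omega_1^*,\sigma_1^*)$. If
$h_\theta=h_{\theta^*}$ on an open set $U$ containing $\omega_0^*$ and
$\omega_1^*$, then $\theta=\theta^*$.
\end{proposition}

\begin{theorem}[Consistency]\label{thm:main}
Let $\Theta\subset(\trtor)^2\times(0,\infty)^2$ be compact and let
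$\theta^*\in\Theta$. Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair
$(X,Y)$ with $Y|X\sim{\rm Bernoulli}(S(h_{\theta^*}(X)))$. Let $\hat\theta_n$
be an estimator that maximizes $L_n$ over $\Theta$, and put
\[
  \Theta^*=\{\theta\in\Theta:\ h_\theta(X)=h_{\theta^*}(X)
  \text{ almost surely}\}.
\]
\begin{enumerate}[i.]
\item For every $\epsilon>0$ there are $N<\infty$ and $\rho\in(0,1)$ such that
\[
  \mathbb P\bigl(\dist(\hat\theta_n,\Theta^*)\ge\epsilon\bigr)\le N\rho^n
  \quad\text{for all }n\ge1.
\]
Consequently $\dist(\hat\theta_n,\Theta^*)\to0$ almost surely.
\item If $(\omega_0^*,\sigma_0^*)\ne(\omega_1^*,\sigma_1^*)$ and the support
of $X$ contains neighbourhoods of $\omega_0^*$ and $\omega_1^*$, then
$\Theta^*=\{\theta^*\}$. Hence $\hat\theta_n\to\theta^*$ almost surely and in
probability.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~2.5 of \cite{AYBG} takes $\Theta=\Omega^2\times\Sigma^2$ with $\Omega$
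and $\Sigma$ compact, assumes that $d_{\rm tr}(X,\omega_Y)$ is
square-integrable, and concludes convergence in probability. The two
conditions in part~ii are not printed in that statement, but its proof uses
both. The first is a hypothesis of \cite[Lemma~A.4]{AYBG}. The second is used
in the stronger form that $X$ has an everywhere positive density.

The example below shows that neither condition can simply be deleted. Part~i,
which needs neither, gives consistency whenever it is attainable at all. For
if $\Theta^*$ contains a point $\theta\ne\theta^*$, then the data have the
same law under $\theta$ and $\theta^*$, and no estimator can converge to both.
\end{remark}

\begin{example}[Failure of identifiability]
If $\omega_0=\omega_1$ and $\sigma_0=\sigma_1$, then $h_\theta=0$ whatever the
common values are. For the support condition, take $e=3$ and
$\omega_0^*=\mathbf 0$, and let $X$ be uniform on a small ball around
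$(2,1,0)$. On this ball $d_{sE_2}(x)=x_1-x_3$ for all small $|s|$, so moving
$\omega_0^*$ to $sE_2$ does not change the law of the data.
\end{example}

\section{Discussion}\label{sec:discussion}

The proof separates the geometry from the statistics. The geometric input is
that some pair of indices is a tie of neither of two given nonconstant
vectors. The statistical input is that the class probabilities are continuous
in $\theta$ and bounded by $1$. Their square roots are bounded while their
logarithms need not be, which is why the moment assumption disappears.

Since $\Theta$ is an arbitrary compact set, Theorem~\ref{thm:main} also covers
maximization within the one-species model ($\omega_0=\omega_1$) or the
two-species model ($\sigma_0=\sigma_1$) of \cite{AYBG}. For covariates
confined to a lower-dimensional set, such as the space of ultrametrics, part~i
still holds. Whether $\Theta^*$ is then a single point is a separate question,
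which is treated neither here nor in \cite{AYBG}.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[{\bf Proof of Lemma \ref{lem:bend}}]
Translate so that $\alpha=\mathbf 0$. Then $\beta$ and $\gamma$ are
nonconstant vectors.

Some pair $\{i,j\}$ of distinct indices is a tie of neither $\beta$ nor
$\gamma$. (This is a form of the folklore fact that a graph or its complement
is connected.) To see it, choose $k,l$ with $\beta_k\ne\beta_l$. If
$\gamma_k\ne\gamma_l$, take this pair. Otherwise choose $i$ with
$\gamma_i\ne\gamma_k=\gamma_l$, and then $j\in\{k,l\}$ with
$\beta_j\ne\beta_i$.

Put $v_i=v_j=0$ and $v_k=-k$ for all other $k$. The only tie of $v$ is
$\{i,j\}$, so $v$ shares no tie with $\beta$. Thus for each $k\ne l$ the
equation $t(v_k-v_l)=\beta_k-\beta_l$ has at most one solution $t$, and the
same holds for $\gamma$. It follows that for all small $t>0$ neither
$tv-\beta$ nor $tv-\gamma$ has a tie, whereas $tv$ attains its maximum at both
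$i$ and $j$. By (F3) and (F4), a small ball around $tv$ has the required
properties.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:ident}}]
Write $\lambda_y=1/\sigma_y$ and $\lambda_y^*=1/\sigma_y^*$, and let
\[
  c_\theta(\alpha)=\lambda_0\,\mathbb I(\omega_0=\alpha)
  -\lambda_1\,\mathbb I(\omega_1=\alpha)
\]
be the total coefficient of $d_\alpha$ in \eqref{eq:h}. We claim that
$c_\theta=c_{\theta^*}$ on $U$. By hypothesis,
\[
  \lambda_0d_{\omega_0}+\lambda_1^*d_{\omega_1^*}
  =\lambda_0^*d_{\omega_0^*}+\lambda_1d_{\omega_1}+\text{constant}
  \qquad\text{on }U.
\]
If the claim fails at $\alpha\in U$, then $d_\alpha$ has a larger total
coefficient on one side. Move all multiples of $d_\alpha$ to that side, which
becomes a positive multiple of $d_\alpha$ plus a convex function. The other
side involves at most two distance functions, neither centred at $\alpha$. By
Lemma~\ref{lem:bend} it is affine on a ball in $U$ on which $d_\alpha$ is not.
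This contradicts (F2) and proves the claim.

Suppose that $\omega_0^*\ne\omega_1^*$. Then $c_\theta(\omega_0^*)=\lambda_0^*$
and $c_\theta(\omega_1^*)=-\lambda_1^*$. Since $c_\theta$ can be positive only
at $\omega_0$ and negative only at $\omega_1$, we get $\omega_y=\omega_y^*$,
and then $\lambda_y=\lambda_y^*$, for $y=0,1$.

Suppose instead that $\omega_0^*=\omega_1^*=\alpha$. Then
$c_\theta(\alpha)=\lambda_0^*-\lambda_1^*\ne0$, so one of $\omega_0,\omega_1$
equals $\alpha$. So does the other: if not, cancelling the multiples of
$d_\alpha$ in $h_\theta=h_{\theta^*}$ would make its distance function
constant on $U$, contrary to (F1). Hence
$\lambda_0-\lambda_1=\lambda_0^*-\lambda_1^*$, and
$h_\theta(\alpha)=h_{\theta^*}(\alpha)$ gives
$\lambda_1/\lambda_0=\lambda_1^*/\lambda_0^*$. Two unequal positive numbers
are determined by their difference and their ratio, so $\theta=\theta^*$.
\end{proof}

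\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
i. Write $p_*=p_{\theta^*}$. For a nonempty set $B\subseteq\Theta$ let
\[
  R_B(x,y)=\sup_{\theta\in B}\sqrt{p_\theta(y|x)/p_*(y|x)}.
\]
As a supremum of continuous functions, $R_B$ is Borel measurable. Conditioning
on $X$ gives
\begin{equation}\label{eq:a}
  a(B):=\mathbb E\,R_B(X,Y)
  =\mathbb E\sum_{y=0}^1\sup_{\theta\in B}\sqrt{p_\theta(y|X)\,p_*(y|X)}.
\end{equation}
Fix $\theta\in\Theta\setminus\Theta^*$. Since $S$ is injective,
\[
  a(\{\theta\})=1-\frac12\,\mathbb E\sum_{y=0}^1
  \Bigl(\sqrt{p_\theta(y|X)}-\sqrt{p_*(y|X)}\Bigr)^2<1.
\]
The sum in \eqref{eq:a} lies in $[0,2]$. By continuity and bounded
convergence, $a(B)\to a(\{\theta\})$ as an open ball $B$ of $\Theta$ shrinks
to its centre $\theta$. So $\theta$ lies in an open ball $B$ with $a(B)<1$.

The set $K=\{\theta\in\Theta:\dist(\theta,\Theta^*)\ge\epsilon\}$ is compact,
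and we may assume it is nonempty. Cover it by finitely many such balls
$B_1,\dots,B_N$ and put $\rho=\max_ka(B_k)<1$. If $\hat\theta_n\in B_k$, then
\[
  \prod_{i=1}^nR_{B_k}(X_i,Y_i)
  \ge\sqrt{L_n(\hat\theta_n)/L_n(\theta^*)}\ge1.
\]
By independence the product has mean $a(B_k)^n\le\rho^n$. Markov's inequality
and a sum over $k$ give $\mathbb P(\hat\theta_n\in K)\le N\rho^n$. Almost sure
convergence follows from the Borel--Cantelli lemma, applied with
$\epsilon=1,\frac12,\frac13,\dots$.

ii. If $\theta\in\Theta^*$, the closed set $\{x:h_\theta(x)=h_{\theta^*}(x)\}$
has probability one, so it contains the support of $X$.
Proposition~\ref{prop:ident} gives $\theta=\theta^*$, and part~i completes the
proof.
\end{proof}

\end{document}
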